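# On the Need for Interference Alignment in Heterogeneous Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing (CDC) with $K$ nodes of unequal storage, equal Reduce assignments, and a large number of freely allocated files. In the known optimal schemes, a node uses a transmission only if it can cancel all unwanted terms with locally computed values. We show that this principle is not optimal in general. For every $K\ge5$, we determine the minimum communication load on a full-dimensional region of storage sizes, which contains $2^{K-3}$ points indexed by threshold graphs. At all but $1+\binom{K-2}{2}$ of these points, every cancellation scheme is strictly suboptimal under every file allocation, while interference alignment attains the minimum. The first such point has six nodes. For linear Map functions, we also give a six-node cluster in which storing combinations of files beats every uncoded allocation with any shuffling scheme.

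## I. Introduction

Frameworks such as MapReduce [1] spread a computation over many nodes, which must then exchange their intermediate results. This exchange often limits the speed of a job. Coded Distributed Computing (CDC) [2] reduces it by mapping each file at several nodes. As in coded caching [3], one XOR then serves several receivers, each of which cancels the terms meant for the others. For identical nodes this is information-theoretically optimal.

The nodes of a real cluster have different storage sizes $M_1,\dots,M_K$. Kiamari, Wang and Avestimehr [4] asked for the minimum communication load in this setting. They found it for $K=3$, and proposed a linear program over file allocations and XOR multicasts for larger $K$. Ibrahim, Zewail and Yener developed more general programs for the parallel caching problems [5], [6]. With $N$ files, they obtained the load when the total storage is at most $2N$, when it is at least $(K-1)N$, and when the smallest node is large enough [5]. In the remaining cases they reported numerical agreement between their XOR schemes and their lower bounds.

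These results suggest that, once the file allocation is optimized, cancellation is the only decoding tool needed. If that were true, the question in [4] would be answered by a sufficiently general multicast program. In this paper we show that it is false for every $K\ge6$.

To this end, we determine the minimum load exactly on a full-dimensional region of storage sizes for every $K\ge5$. For the achievability, we allocate files along weighted threshold graphs and use a coding block in which a node removes two values that it never learns. For the converse, we prove a family of bounds valid for all storage sizes. We then identify exactly which threshold graphs admit an optimal cancellation scheme. Only quadratically many of the $2^{K-3}$ do. Finally, transposing our code shows that, for linear Map functions, storing files uncoded can also be suboptimal.

We do not determine the minimum load for all storage sizes. The explicit gaps that we prove are below one percent, so their significance is structural.

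For *fixed* side information, it is well known that codes can beat clique-cover XORs, for example by the parity codes of Birk and Kol [7] or by interference alignment [8]. Our coding block is of this kind. What is new is that no choice of allocation avoids the need for such a block. Our converse uses the submodular set function of index coding [9] and extends the acyclic bound used in [10]. Other work on heterogeneous CDC also designs the Reduce assignment [11], [12] or fixes the allocation [13]. Coded placement is known to help with unequal caches [14], but the gain found there vanishes as the library grows.

## II. System Model and Main Results

We use the model of [4] with one Reduce function per node, and write $[k]=\{1,\dots,k\}$. Each of the $N$ files $f$ has $K$ intermediate values $v_{1,f},\dots,v_{K,f}$. All values are independent and uniform on $\mathbb F_2^T$.

**Map Phase:** Node $k$ stores at most $M_k$ files and computes all their intermediate values. We write $S_A$ for the number of files stored exactly at the nodes of the nonempty set $A$.

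**Shuffle Phase:** Node $k$ broadcasts a function $X_k$ of the values it has computed.

**Reduce Phase:** Node $k$ must recover $v_{k,f}$ for every $f$, without error.

The load $\mathcal L$ is the number of broadcast bits divided by $T$. Let
$$P=(M_1,\dots,M_K,N),\qquad M=\sum_kM_k\ge N,\qquad D_k=N-M_k\ge 0 .$$
To remove divisibility effects, we allow rational $P$ and define $\mathcal L^*(P)$ as the infimum of $\mathcal L/s$ over all $T$ and all schemes for integral multiples $sP$. Running schemes on disjoint sets of files shows that $\mathcal L^*$ is subadditive. Since extra files can be ignored, we may assume that every node fills its storage.

The *label* of $v_{k,f}$ consists of $k$ and the nodes storing $f$. Thus a node belongs to the label exactly when it knows or wants the value.

**Definition 1:** In a *cancellation scheme*, each $X_j$ consists of parts $X_{j,U}$ indexed by groups $U\ni j$. The part $X_{j,U}$ depends only on values computed at node $j$ whose labels contain $U$. Node $k$ decodes from its local values and the parts with $k\in U$. We write $\mathcal L_{\rm c}(P)$ for the infimum above restricted to these schemes, with the allocation still free.

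The parts may be nonlinear and may be decoded jointly. The class contains the XOR multicasts of [2], [4]–[6], including those that combine files of different replication levels.

### A. Main Results

Let $n=K-1\ge2$. Choose an integer $q$ with $2\le q\le n$ and integers
$$1\le z_1\le\dots\le z_{n-q}\le q-1,$$
and set $z_i=n-i$ for $n-q<i<n$. There are $\sum_q\binom{n-2}{q-2}=2^{K-3}$ such sequences $\mathbf z$.

Let $Z_i$ be the last $z_i$ elements of $[n]$. Joining each $i$ to $Z_i$ gives a connected threshold graph, in which the last $q$ vertices form a clique. Define weights by $b_{n-1}=1$ and
$$b_iz_i\Big(n-i-\frac{z_i+1}{2}\Big)=N_{i+1},\qquad N_i=\sum_{j= i}^{n-1}z_jb_j. \tag{1}$$
In particular $b_i=1$ for $i>n-q$.

For each $i<n$ and $k\in Z_i$, store $b_i$ files at the nodes $\{i,k,K\}$. Let $P(\mathbf z)$ be the resulting parameter vector. It has $N=N_1$, $M_K=N$ and $M=3N$. Let $P_0=(1,\dots,1,n,n)$.

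For $1\le l\le K-1$, let $\mathcal R_l$ be the convex cone generated by $P_0$, the points $P(\mathbf z)$ with $z_1\ge K-l-1$, and all vectors obtained from these by permuting the last $K-l$ storage sizes. Define
$$\Lambda_l(P)=\frac13\Big[\sum_{k\le l}(K-k)D_k+\frac{K-l}{2}\sum_{k>l}D_k-\binom{K-2}{2}N\Big].$$

**Theorem 1:** For $1\le l\le K-1$ and every $P$, we have $\mathcal L^*(P)\ge\Lambda_l(P)$, with equality if $P\in\mathcal R_l$. The cone $\mathcal R_{K-2}$ contains every $P(\mathbf z)$, and it has nonempty interior in $\mathbb R^{K+1}$ for $K\ge5$.

**Theorem 2:** We have $\mathcal L_{\rm c}(P(\mathbf z))=\mathcal L^*(P(\mathbf z))$ if and only if $z_i\in\{1,q-1\}$ for all $i\le n-q$. This holds for exactly $1+\binom{K-2}{2}$ of the $2^{K-3}$ sequences. For every $K\ge6$, we have $\mathcal L_{\rm c}>\mathcal L^*$ at all rational points of a nonempty open subset of $\mathcal R_{K-2}$.

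**Theorem 3:**

(a) There are clusters with $K\to\infty$, three distinct storage sizes, $M=3N$ and $\max_kM_k=O(N/K)$ for which $\liminf\mathcal L_{\rm c}/\mathcal L^*\ge433/432$.

(b) For every $\varepsilon>0$, the inequality $\mathcal L_{\rm c}>\mathcal L^*$ holds for some cluster with $M<(2+\varepsilon)N$, and for some cluster with $M>(K-1-\varepsilon)N$.

**Theorem 4:** For $P=(20,23,23,29,29,50,50)$, we have $\mathcal L^*(P)\ge42+\frac1{15}$. Suppose that $v_{k,f}=g_k(w_f)$, where $w_f$ is file $f$ and each $g_k$ is $\mathbb F_2$-linear. If node $k$ may store $M_k$ linear combinations of files, then the load $42$ is achievable.

*Proof:* Theorem 1 is proved in Section III (achievability) and Section IV (converse). Theorems 2 and 3 are proved in Section V, and Theorem 4 in Section VI. ∎

*Remark 1:* By Theorem 3(a), the loss does not depend on a node that stores everything, and it does not vanish in large clusters. By Theorem 3(b), neither of the regimes $M\le2N$ and $M\ge(K-1)N$ of [5] can be widened by a fixed fraction of $N$ while keeping cancellation optimal for all $K$.

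## III. The Achievability of Theorem 1

We begin with the smallest example in which alignment is needed. Let $K=6$, $q=4$ and $z_1=2$, and multiply the weights by 5. Each of the pairs $\{1,4\}$ and $\{1,5\}$ stores 6 files, each pair inside $\{2,3,4,5\}$ stores 5 files, and node 6 stores all of them. This gives
$$P_6=(12,15,15,21,21,42,42).$$

Write $[k|ij]$ for a value wanted by node $k$ from a file stored at $\{i,j,K\}$. Node 6 sends
$$X'=[1|24]\oplus[2|14]\oplus[4|15]\oplus[5|14],\qquad X''=[1|25]\oplus[4|15]\oplus[5|14].$$
Node 1 decodes one value from each transmission. Node 4 decodes from $X'$, and node 5 from $X''$. Node 2 knows neither $[4|15]$ nor $[5|14]$. These two values are aligned, however, so node 2 decodes from $X'\oplus X''$.

We show below that 48 ordinary XORs complete the shuffle, so that $\mathcal L^*(P_6)=50$. By Theorem 2, cancellation cannot reach 50 under any allocation.

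### A. The Coding Scheme

Use the allocation that defines $P(\mathbf z)$. Only node $K$ transmits. Round $i$ delivers the missing values whose label has smallest element $i$. These are:

- the $N_{i+1}$ values $[i|jk]$ with $j,k>i$;
- the values $[j|ik]$ with $k\in Z_i$, $j>i$ and $j\ne k$.

Let $J=\{i+1,\dots,n-z_i\}$. Each $j\in J$ is joined to every node of $Z_i$ with weight $b_j$, and the edges inside $Z_i$ have weight 1. For $j\in J$ and distinct $k,k'\in Z_i$, we use three types of blocks.

- **Type 1:** $[i|kk']\oplus[k|ik']\oplus[k'|ik]$.
- **Type 2:** $[i|jj']\oplus[j|ik]$, where $\{j,j'\}$ is any edge with $j'>i$.
- **Type 3:** the two transmissions $[i|jk]\oplus[j|ik]\oplus[k|ik']\oplus[k'|ik]$ and $[i|jk']\oplus[k|ik']\oplus[k'|ik]$.

Types 1 and 2 are decoded by cancellation, and Type 3 as in the example. Every transmission delivers one value to node $i$. The next lemma lets us pack all values of the round into such blocks.

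**Lemma 1:** Let $i\le n-q$, $z=z_i$ and $b=b_i$. One can split the weight of each edge inside $J$ between its endpoints, giving a total of $O_j$ to node $j$, and choose $\tau_j\in[0,b_j]$ so that
$$O_j+z\Big(b_j-\frac{\tau_j}{2}\Big)=zb\quad(j\in J),\qquad \sum_{j\in J}\tau_j=(z-1)(b-1). \tag{2}$$

*Proof:* A *state* $(m,y)$ refers to the graph on the last $m$ vertices of $[n]$, with $J$ taken to be the first $m-y$ of them. Let
$$C=\frac{N_{n-m+1}}{m-(y+1)/2}.$$
We pass through a sequence of states, with $y\le z_j$ for all $j\in J$, and maintain
$$O_j+y(b_j-\tau_j/2)=C\qquad(j\in J). \tag{3}$$
The total edge weight is $N_{n-m+1}=\binom y2+\sum_{j\in J}(O_j+yb_j)$. Hence (3) implies
$$\sum_{j\in J}\tau_j=(y-1)(C/y-1). \tag{4}$$
By (1), the state $(n-i,z_i)$ has $C=z_ib_i$, so it suffices to reach that state.

Start at $(q,q-1)$. Here $C=q-1$, the set $J$ has one element, and $O_j=\tau_j=0$ works. Two moves then lead through the states $(n-i,z_i)$ for $i=n-q,\dots,1$.

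*Extend.* At $(n-j,z_j)$, add vertex $j$ to $J$ with $O_j=\tau_j=0$. Since $z_jb_j=C$, the value of $C$ does not change and (3) still holds.

*Shrink.* At $(m,y)$ with $y\ge2$, move the vertex $k=n-y+1$ into $J$. Then $C$ becomes
$$C'=C\,\frac{2m-y-1}{2m-y}=C-\frac{y\epsilon_y}{2},\qquad\text{where }\ \epsilon_y=\frac{2C}{y(2m-y)}. \tag{5}$$
For each old $j\in J$, give $\sigma_j=\tau_j+\epsilon_y$ of the edge $\{j,k\}$ to $k$ and the rest to $j$. Set $\tau_j'=\frac{y-2}{y-1}\sigma_j$ and $\tau_k'=0$. The new left side of (3) at $j$ is
$$O_j+yb_j-y\sigma_j/2=C'.$$
By (4), the new left side at $k$ is
$$\sum_j\sigma_j+y-1=\frac{(y-1)C}{y}+(m-y)\epsilon_y=C'.$$

It remains to show that $\sigma_j\le b_j$. Let $\zeta=z_j$ if $j\le n-q$, and $\zeta=q-1$ otherwise. No later than the moment at which $j$ joins $J$, there is a state with $y=\zeta$ and $C=\zeta b_j$.

Consider a subsequent shrink at $(m,y)$. Put $s=\zeta-y$ and $r=2m-\zeta-1$, so that $r\ge\zeta$. Since $m$ never decreases, telescoping (5) gives $C\le\zeta b_j\,r/(r+s)$. Therefore
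$$\frac{y\epsilon_y}{b_j}\le\frac{2\zeta r}{(r+s)(r+s+1)}\le\frac{2\zeta}{r+2s+1}\le1+\frac{\zeta-2s-1}{\zeta+2s+1}\le1+\frac{y(y-1)}{\zeta^2}.$$
The last step uses $y(y-1)\ge\max\{0,\zeta(\zeta-2s-1)\}$. Unrolling the recursion for $\tau_j$ now gives
$$\frac{\sigma_j}{y-1}\le\sum_{y'=y}^{\zeta}\frac{\epsilon_{y'}}{y'-1}\le b_j\Big(\frac1{y-1}-\frac1\zeta+\frac{\zeta-y+1}{\zeta^2}\Big)\le\frac{b_j}{y-1}.\qquad∎$$

For $i>n-q$, the set $J$ is empty and Type 1 blocks complete round $i$. For $i\le n-q$, we proceed as follows. All amounts are rational and become integers after scaling.

1. Use one Type 1 block for each pair in $Z_i$.
2. If $z\ge2$, use $\tau_j/(2(z-1))$ Type 3 blocks for each $j\in J$ and each ordered pair $(k,k')$. If $z=1$, then (2) gives $\tau_j=0$ and none are used. Each pair in $Z_i$ has now been served $1+\sum_j\tau_j/(z-1)=b$ times, as required.
3. Node $j$ still needs $z(b-\tau_j/2)$ values. Node $i$ still needs $z(b_j-\tau_j)$ values from the edges between $j$ and $Z_i$, and $O_j$ values from the share of $j$. By (2), the remaining needs of $j$ and $i$ are equal, so Type 2 blocks deliver them all.

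Round $i$ therefore takes $N_{i+1}$ transmissions. For $P_6$, the rounds take 30, 15 and 5 transmissions, with a single Type 3 block.

### B. The Load on $\mathcal R_l$

Let $a_{jk}$, for $j<k$, be the number of files stored at $\{j,k,K\}$. The total load is
$$\mathcal L=\sum_iN_{i+1}=\sum_{j<k}(j-1)a_{jk}.$$
Equation (1) says that $\sum_k(k-i-1)a_{ik}=N_{i+1}$, so also $\mathcal L=\sum_{j<k}(k-j-1)a_{jk}$. A file at $\{j,k,K\}$ contributes
$$j+k-3=2(j-1)+(k-j-1)$$
to $3\Lambda_{K-1}$. Hence $\mathcal L=\Lambda_{K-1}(P(\mathbf z))$.

At $P_0$, the first $n$ nodes store different files, and $\binom n2=\Lambda_{K-1}(P_0)$ pairwise XORs suffice.

At $P_0$, and at $P(\mathbf z)$ with $z_1\ge K-l-1$, the nodes $l+1,\dots,n$ have equal storage and $D_K=0$. Thus $\Lambda_l=\Lambda_{K-1}$ at these points. The function $\Lambda_l$ is linear and symmetric in the last $K-l$ nodes, so subadditivity gives $\mathcal L^*\le\Lambda_l$ on $\mathcal R_l$.

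Finally, let $n\ge4$. The sequences with $z_1=\dots=z_{n-q}=q-1$, for $q=2,\dots,n$, give vectors $(M_1,\dots,M_n)$ spanning the hyperplane $M_1=M_2$. The sequence with $q=n-1$ and $z_1=1$ has $M_1=(n-1)/2\ne n-2=M_2$. The point $P_0$ adds a dimension because it has $M\ne3N$. Swapping its last two storage sizes adds another, because then $M_K\ne N$. Hence $\mathcal R_{K-2}$ has dimension $n+2=K+1$.

## IV. Converse of Theorem 1

Fix any allocation, any shuffling scheme, any numbering of the nodes, and $l\le K-1$. Let $G=\{l+1,\dots,K\}$. For integers $j\ge1$ and $s,u\ge0$, define
$$\omega_j(s,u)=\begin{cases}1,&s+u\le j,\\ (j-s)/u,&s<j<s+u,\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 2:** For every $j\ge1$, we have $j\mathcal L\ge W_1+W_2$, where
$$W_1=\sum_AS_A\,\big|\{k\in[l]\setminus A:\ |A\cap[k-1]|<j\}\big|,$$
$$W_2=\sum_AS_A\,|G\setminus A|\;\omega_j\big(|A\cap[l]|,|A\cap G|\big).$$

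*Proof:* We measure entropy in units of $T$ bits and write $X=(X_1,\dots,X_K)$. For a family $\mathcal B$ of labels, let $V_{\mathcal B}$ be the values with labels in $\mathcal B$, and let $d_k(\mathcal B)$ count those that node $k$ wants but does not know. Put
$$\rho(\mathcal B)=H(X|V_{\mathcal B^c}),\qquad\rho_k(\mathcal B)=H(X_k|V_{\mathcal B^c}).$$
Then $\rho\le\sum_k\rho_k$. The function $\rho_k$ is nondecreasing and depends only on the members of $\mathcal B$ that contain $k$.

For disjoint families $\mathcal B$ and $\mathcal E$, let
$$\rho(\mathcal B|\mathcal E)=\rho(\mathcal B\cup\mathcal E)-\rho(\mathcal E)=I(X;V_{\mathcal B}|V_{(\mathcal B\cup\mathcal E)^c}).$$
Since the values are independent, this is nonincreasing in $\mathcal E$. We refer to this as submodularity.

Let $\mathcal E_k$ be the family of labels not containing $k$. If all members of $\mathcal B$ contain $k$, then
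$$\rho(\mathcal B|\mathcal E_k)\ge d_k(\mathcal B)+\rho_k(\mathcal B). \tag{6}$$
To see this, split $V_{\mathcal B}$ into the values $Y$ known to node $k$ and the remaining values $Y'$, which it wants. Let $V=V_{(\mathcal B\cup\mathcal E_k)^c}$. The pair $(Y,V)$ includes everything node $k$ knows. Hence $I(X;Y|V)\ge H(X_k|V)\ge\rho_k(\mathcal B)$, and decodability gives $I(X;Y'|Y,V)=d_k(\mathcal B)$.

*The nodes in $[l]$.* Let $\mathcal D_{k,i}=\{U:|U\cap[k]|\le i\}$ for $i\ge0$. The difference $\mathcal B_{k,i}=\mathcal D_{k-1,i}\setminus\mathcal D_{k,i}$ consists of the labels whose $(i+1)$-th smallest element is $k$. Let $\mathcal B_k=\bigcup_{i<j}\mathcal B_{k,i}$.

We have $\mathcal D_{k,i}\subseteq\mathcal E_k\cup\bigcup_{i'<i}\mathcal B_{k,i'}$. Submodularity and (6) therefore give, for $k\le l$,
$$\sum_{i<j}\big[\rho(\mathcal D_{k-1,i})-\rho(\mathcal D_{k,i})\big]\ge\rho(\mathcal B_k|\mathcal E_k)\ge d_k(\mathcal B_k)+\rho_k(\mathcal D_{l,j}).$$
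The last step also uses that every member of $\mathcal D_{l,j}$ containing $k$ lies in $\mathcal B_k$. Summing over $k\le l$ and using $\rho(\mathcal D_{0,i})=H(X)\le\mathcal L$, we obtain
$$j\mathcal L\ge W_1+\sum_{i<j}\rho(\mathcal D_{l,i})+\sum_{k\le l}\rho_k(\mathcal D_{l,j}). \tag{7}$$

*The nodes in $G$.* For a label $U$, let $s_U=|U\cap[l]|$, $u_U=(|U\cap G|-1)^+$ and $\omega_U=\omega_j(s_U,u_U)$. List the labels in nonincreasing order of $\omega_U$, and set
$$\xi_U=\rho(\{U\}\,|\,\text{earlier labels})\ge0.$$

For $\theta\in[0,1)$, the family $\mathcal I=\{U:\omega_U>\theta\}$ is an initial segment of the list and is contained in $\mathcal D_{l,j}$. Submodularity and (6) give the first inequality below, and telescoping gives the second:
$$\sum_{U\in\mathcal I,\,U\ni k}\xi_U\ge d_k(\mathcal I)+\rho_k(\mathcal I),\qquad\sum_{U\in\mathcal I}\xi_U=\rho(\mathcal I)\le\sum_{k=1}^K\rho_k(\mathcal I).$$
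Sum the first over $k\in G$ and subtract the second. This yields
$$\sum_{k\in G}d_k(\mathcal I)\le\sum_{U\in\mathcal I}u_U\xi_U+\sum_{k\le l}\rho_k(\mathcal D_{l,j}).$$

Now integrate over $\theta$. The left side becomes $W_2$. Since $u_U\omega_U\le(j-s_U)^+$, the first term on the right becomes at most
$$\sum_{i<j}\ \sum_{U\in\mathcal D_{l,i}}\xi_U\le\sum_{i<j}\rho(\mathcal D_{l,i}),$$
again by submodularity. Thus $W_2$ is at most the sum of the last two terms of (7). ∎

**Corollary 1:** Let $\lambda_k=K-k$ for $k\le l$, and $\lambda_k=(K-l)/2$ for $k>l$. For $1\le t<K$,
$$\binom{t+1}{2}\mathcal L\ge\sum_k\lambda_kD_k-\binom{K-t}{2}N.$$

*Proof:* Sum Lemma 2 over $j=1,\dots,t$. Fix a nonempty $A$, and let $s=|A\cap[l]|$ and $u=|A\cap G|$. A node $k\in[l]\setminus A$ contributes at least $t-|A\cap[k-1]|$ to the coefficient of $S_A$.

A node in $G\setminus A$ contributes at least $t-s-(u-1)/2$. Indeed, its contribution is $\frac1u\sum_{e=0}^{u-1}(t-s-e)^+$ if $u\ge1$, and $(t-s+1)^+$ if $u=0$.

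Number the nodes outside $A$ in increasing order by $p=1,\dots,K-|A|$. For a node $k\le l$, the lower bound on its contribution equals $\lambda_k-(K-t-p)$. For the nodes in $G\setminus A$, the same identity holds on average. The coefficient of $S_A$ is therefore at least
$$\sum_{k\notin A}\lambda_k-\sum_{p=1}^{K-|A|}(K-t-p)\ \ge\ \sum_{k\notin A}\lambda_k-\binom{K-t}{2}. \tag{8}$$
Multiplying by $S_A$ and summing proves the claim. ∎

Taking $t=2$ completes the proof of Theorem 1. Note that (8) is an equality only if $|A|\in\{t,t+1\}$.

*Remark 2:* For $K=3$ and $l=j=1$, Lemma 2 is the bound $\mathcal L\ge N-M_1+2S_1+S_2+S_3$ of [4].

## V. The Limits of Cancellation Schemes

### A. A Linear Relaxation

Consider a cancellation scheme, and let $x_{j,U}$ be the length of $X_{j,U}$ divided by $T$. Call the part $(j,U)$ *usable* for a missing value of node $k$ if $j\ne k$, $k\in U$, and $U$ is contained in the label of the value.

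Take any set of missing values of node $k$ and fix all other values. Among the parts that node $k$ reads, only those usable for a member of this set can vary. Their total length is therefore at least the size of the set. By the max-flow min-cut theorem:

> $(*)$ For each $k$, the missing values of node $k$ can be fractionally assigned to usable parts, with at most $x_{j,U}$ assigned to the part $(j,U)$.

Let $\mathcal L_{\rm LP}(P)$ be the minimum of $\sum x_{j,U}$ over nonnegative real $S_A$ and $x_{j,U}$ that satisfy the storage constraints and $(*)$. Then $\mathcal L_{\rm c}\ge\mathcal L_{\rm LP}$. Since this is a linear program, its minimum is attained and is continuous in $P$.

Adding files to a node preserves $(*)$, so we again take the storage constraints with equality. If $M_K=N$, we may make node $K$ the sender of every part. In that case we omit $K$ from all sets and write $x_U$ for the lengths.

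### B. Proof of Theorem 2

If $z_i\in\{1,q-1\}$, then $(z_i-1)(b_i-1)=0$, so round $i$ uses no Type 3 block. This proves the "if" part. The number of such sequences is $1+\sum_{q=3}^n(n-q+1)=1+\binom{K-2}{2}$.

Conversely, suppose that the relaxation has a solution of load at most $\Lambda_{K-1}(P(\mathbf z))$. We first derive constraints on its allocation, and then show that they determine it.

**Step 1: Equality conditions.** Let $y_k(U)=(2-|U\cap[k-1]|)^+$. By $(*)$ and (8),
$$3\mathcal L\ge\sum_Ux_U\sum_{k\in U}y_k(U)\ge\sum_AS_A\sum_{k\in[n]\setminus A}y_k(A)\ge3\Lambda_{K-1}.$$
All three inequalities must be equalities. This has four consequences.

1. Every group of positive length has at least two members.
2. Every group is completely filled in the assignments of its two smallest members.
3. A value of node $k$ from a file stored at $A$ is assigned only to groups $U$ with $y_k(U)=y_k(A)$.
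4. Every file is stored at one or two nodes of $[n]$. Since $\sum_{k\le n}M_k=2N$, it is stored at exactly two.

Let $a_{ij}$, for $i<j$, be the number of files stored at $\{i,j\}$. Put $R_i=\sum_{k>i}a_{ik}$ and $N_i'=\sum_{j\ge i}R_j$.

By 2 and 3, the groups with smallest member $i$ have total length $N'_{i+1}$. Likewise, the groups with two smallest members $i<j$ have total length $\sum_{k>j}a_{ik}$. By 1, summing the latter over $j$ gives the former:
$$\sum_{k>i}(k-i-1)a_{ik}=N'_{i+1}. \tag{9}$$

Let $i<j<n$. By 3, the values of node $n$ from files at $\{i,j\}$ are assigned to the group $\{i,j,n\}$, whose length is thus at least $a_{ij}$. By 2, nodes $j$ and $i$ must fill this group. They can do so only from files at $\{i,n\}$ and $\{j,n\}$, respectively. Hence
$$a_{ij}\le a_{in},\qquad a_{ij}\le a_{jn}. \tag{10}$$

**Step 2: The allocation is forced.** For $i\le n-q$, we have $R_i\le M_i=z_ib_i$, and therefore $N'_{i+1}\ge N_{i+1}$. Using (10), (9) and (1) in turn,
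$$\frac{z_i^2}{2}a_{in}\ge\sum_{k>i}\Big(k-n+z_i-\frac12\Big)a_{ik}=N'_{i+1}-\Big(n-i-z_i-\frac12\Big)R_i\ge\frac{z_i^2}{2}b_i.$$
Thus $a_{in}\ge b_i$. Equality forces $a_{ik}=b_i$ for $k\in Z_i$ and $a_{ik}=0$ otherwise.

For $n-q<i<n$, let $m=n-i$. Then (10) and (9) give
$$a_{in}\ge\frac{2}{m(m+1)}\sum_{k>i}(n-k+1)a_{ik}=\frac{2N_i'}{m+1}-\frac{2N'_{i+1}}{m},$$
with equality only if $a_{ik}$ does not depend on $k$. The right sides sum to $2N'_{n-q+1}/q\ge q-1$.

On the other hand, node $n$ stores exactly
$$\sum_ia_{in}=M_n=\sum_{i\le n-q}b_i+q-1$$
files. So all the inequalities in this step are equalities. By (9) and downward induction on $i$, the weights inside the clique are all equal. Their total is $\binom q2$, so each is 1. The allocation is therefore the one that defines $P(\mathbf z)$.

**Step 3: Contradiction.** Suppose that $2\le z_i\le q-2$ for some $i\le n-q$. In the proof of Lemma 1, the ratio $C/y$ starts at 1. By (5) and $m>y$, it strictly increases at each shrink, so $b_i>1$. Since $n-1\in Z_i$,
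$$a_{i,n-1}=b_i>1=a_{n-1,n},$$
which contradicts (10).

Thus $\mathcal L_{\rm LP}>\Lambda_{K-2}$ at $P(\mathbf z)$, and by continuity also nearby. For $K\ge6$ such a sequence exists, for example $q=4$ with $z_i=2$ for all $i\le n-4$. Every neighborhood of $P(\mathbf z)$ meets the interior of $\mathcal R_{K-2}$, where $\mathcal L^*=\Lambda_{K-2}$. ∎

*Remark 3:* Step 2 uses only (9) and $a_{ij}\le a_{in}$, which all our allocations satisfy. Hence the $2^{K-3}$ points $P(\mathbf z)$ are distinct even up to scaling. This parallels the classical extremality of threshold degree sequences [15].

### C. Proof of Theorem 3(a)

Let $K=3p+1$, $q=2p$ and $z_1=\dots=z_p=p$. Then $b_1=\dots=b_p=\frac{4p-2}{3p-1}$. Replace the last $p+1$ storage sizes of $P(\mathbf z)$ by their average.

The result lies in $\mathcal R_{2p}$ and has three classes, of $p$, $p$ and $p+1$ nodes. As $p\to\infty$, the total storage of these classes divided by $N$ tends to $0.4$, $0.6$ and $2$. Theorem 1 gives $\mathcal L^*=(1.2+o(1))pN$.

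Consider a group with $t_1,t_2,t_3$ members in the three classes. Give each member of class $c$ the weight $y_c$ below, where $e=51$ if $t_3\le2$ and $e=47$ otherwise.

| $(t_1,t_2)$ | $y_1$ | $y_2$ | $y_3$ for $t_3\ge2$ |
|---|---|---|---|
| $(0,0)$ | – | – | $72/(t_3-1)$ |
| $(0,1)$ | – | $50$ | $22/(t_3-1)$ |
| $(0,\ge2)$ | – | $72/t_2$ | $0$ |
| $(1,0)$ | $e$ | – | $\min\{21,25/(t_3-1)\}$ |
| $(1,\ge1)$ | $e$ | $21/t_2$ | $0$ |
| $(\ge2,\text{any})$ | $72/t_1$ | $0$ | $0$ |

For $t_3=1$, take $y_3$ as for $t_3=2$, increased by 9 if $t_1+t_2\le2$.

No weight increases when the group grows. The weights sum to at most 72 after omitting one member of class 3, if there is one. Such a member has the smallest weight in its group, so the same bound holds after omitting any sender. By $(*)$, $72\mathcal L_{\rm LP}$ is therefore at least the sum, over all missing values, of the weight of the wanting node in the value's label.

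For a file stored at $s=(s_1,s_2,s_3)$ nodes of the three classes, let $\phi(s)=\sum_cy_c(s+\mathbf e_c)$, where $\mathbf e_c$ is the $c$-th unit vector. All weights are at most 81, so the file contributes at least $p\phi(s)-81(s_1+s_2+s_3)$. We claim that
$$\phi(s)\ge146.5-60s_1-31.5s_2-8.5s_3. \tag{11}$$

For $s_1+s_2\le2$ and $s_3\ge1$, with $e$ evaluated at $t_3=s_3$, the values of $\phi$ are as follows.

| $(s_1,s_2)$ | $\phi(s)$ |
|---|---|
| $(0,0)$ | $e+50+72/s_3$ |
| $(0,1)$ | $e+36+22/s_3$ |
| $(0,2)$ | $e+24$ |
| $(1,0)$ | $57+\min\{21,25/s_3\}$ |
| $(1,1)$ | $46.5$ |
| $(2,0)$ | $24$ |

Substitution verifies (11) for $1\le s_3\le5$. For $s_3\ge6$, it holds even without the terms containing $1/s_3$. Passing from $s_3=1$ to $s_3=0$ raises the left side by 9 and the right side by 8.5.

If $s_1+s_2\ge3$, the right side of (11) can be positive only for $(s_1,s_2)=(0,3),(0,4),(1,2)$. There it is at most $52$, $20.5$ and $23.5$, while $\phi$ is at least $65$, $47$ and $36$. This proves (11).

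Summing over the files gives
$$72\mathcal L_{\rm c}\ge(146.5-24-18.9-17-o(1))\,pN=(86.6-o(1))\,pN.$$
Since $72\mathcal L^*=(86.4+o(1))pN$, the claim follows. ∎

### D. Proof of Theorem 3(b)

We add $p$ new nodes to $P_6$, keep a node that stores every file, and let $p$ grow. Recall that $\mathcal L_{\rm LP}(P_6)>50$.

*Small total storage.* Add $p$ files and give each new node storage 1. The five small old nodes keep their storage sizes. Then $N=42+p$ and $M=2N+42$.

Store one new file at each new node. The new nodes obtain the values of each other's files from $\binom p2$ XORs. Send each new node its 42 values from old files. To five of these, from distinct files stored at the five small old nodes respectively, add the value that the old node wants from this new node's file. Together with the code for $P_6$, the load is $\binom p2+42p+50$.

For the relaxation, number the new nodes first. For $i\le p$, at least $N-i$ files are stored at none of the nodes $1,\dots,i$. Thus the groups with smallest member $i$ have total length at least $N-i$. These bounds sum to $\binom p2+42p$. At least 42 files are stored at no new node, so the groups without new nodes have total length at least $\mathcal L_{\rm LP}(P_6)>50$.

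*Large total storage.* Add $50p$ files. Let each new node miss 50 files, and keep $D_k$ unchanged for the old nodes. Then $N=42+50p$ and $M=(K-1)N-84$.

Let each new node miss its own 50 new files, which all other nodes store. Adding its missing values to the 50 transmissions for $P_6$ keeps the load at 50.

If the relaxation had load at most 50, every group of positive length would contain every new node. By $(*)$, a file missed by a new node would then be stored at all other nodes. The remaining 42 files would give a solution for $P_6$ of load at most 50, which is impossible. ∎

## VI. Coded Storage for Linear Map Functions

We now prove Theorem 4.

### A. The Achievability

We transpose the code for $P_6$, in the spirit of the duality of linear network codes [16]. That code sends
$$\sum_{k=1}^5\sum_{f=1}^{42}\mathbf c_{k,f}\,v_{k,f},\qquad\mathbf c_{k,f}\in\mathbb F_2^{50}.$$
Let $F_k$ be the set of files that node $k$ misses in that code. Decodability implies that the vectors $\mathbf c_{k,f}$, $f\in F_k$, are independent modulo the span of the vectors $\mathbf c_{j,f}$ with $j\ne k$ and $f\in F_k$. Extend the latter span to a complement $E_k$ of the span of the former vectors. The dimensions $50-|F_k|$ of $E_1,\dots,E_5$ are $20,23,23,29,29$.

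Now take 50 files $\mathbf w=(w_1,\dots,w_{50})$, and let $\mathbf v_j$ be the vector of their values for node $j$. Node 6 stores all files. Node $k\le5$ stores $\mathbf c^{\top}\mathbf w$ for $\mathbf c$ in a basis of $E_k$. By linearity of the Map functions, it can compute $\mathbf c^{\top}\mathbf v_j$ for all $\mathbf c\in E_k$ and all $j$.

Node 6 sends the 42 symbols
$$Y_f=\sum_{j=1}^5\mathbf c_{j,f}^{\top}\mathbf v_j,\qquad f=1,\dots,42.$$
For $f\in F_k$, node $k$ cancels the terms with $j\ne k$ and obtains $\mathbf c_{k,f}^{\top}\mathbf v_k$. These vectors $\mathbf c_{k,f}$ together with $E_k$ span $\mathbb F_2^{50}$, so node $k$ recovers $\mathbf v_k$.

### B. Converse for Uncoded Storage

Apply Lemma 2 with $l=5$, discarding $W_2$. Add the following three bounds, each averaged over the orders inside braces:

- six times the bound with $j=1$ for the order $1,\{2,3\},\{4,5\}$;
- four times the bound with $j=2$ for the same order;
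- the bound with $j=1$ for the order $\{4,5\},1,2,3$, keeping only the terms of nodes 4, 5 and 1.

The left side is $15\mathcal L$. Suppose that a file is missed by $c_1$, $c_2$ and $c_3$ nodes of $\{1\}$, $\{2,3\}$ and $\{4,5\}$. Its coefficient on the right side is as follows.

| $(c_1,c_2)$ | $c_3=0$ | $c_3=1$ | $c_3=2$ |
|---|---|---|---|
| $(0,0)$ | 0 | 0.5 | 2 |
| $(0,1)$ | 2 | 2.5 | 4 |
| $(0,2)$ | 8 | 10.5 | 18 |
| $(1,0)$ | 10 | 10.5 | 13 |
| $(1,1)$ | 17 | 19.5 | 28 |
| $(1,2)$ | 30 | 37.5 | 53 |

Every entry is at least $18c_1+9c_2+2.5c_3-10$. Hence
$$15\mathcal L\ge18D_1+9(D_2+D_3)+2.5(D_4+D_5)-10N.$$
With $(D_1,\dots,D_5)=(30,27,27,21,21)$ and $N=50$, the right side is 631. ∎

*Remark 4:* The same separation holds in coded caching with a server, five users with cache fractions $(20,23,23,29,29)/50$, and any library of at least five files. Applying the code to 50 pieces of each library file gives rate $42/50$. The proof of Lemma 2 does not require the users' messages to have the same storage pattern. Averaging it over demands with distinct entries therefore shows that uncoded placement needs worst-case rate at least $631/750$. This gain from coded placement does not vanish as the library grows.

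## VII. Conclusion

We determined the minimum communication load of heterogeneous CDC on a full-dimensional region of storage sizes for every $K\ge5$. For every $K\ge6$, part of this region cannot be reached by cancellation under any file allocation. No refinement of the multicast programs in [4]–[6] that keeps cancellation decoding can therefore solve the general problem. For linear Map functions, uncoded storage can be suboptimal as well. It remains open how large these two gaps can be, and whether linear codes attain the minimum load for all storage sizes.
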